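# A SHORT PROOF OF QUADRATIC CONVERGENCE OF RESTARTED CONJUGATE GRADIENTS AT REGULAR MINIMA OF *STRESS*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Žilinskas (1996) asserts that conjugate gradients converge quadratically to non-degenerate local minima of *STRESS* once one point is fixed. We show that this is false as stated, and give a short self-contained proof of a corrected theorem. If the algorithm is restarted every $p$ steps, where $p$ is at least the number of variables, then convergence to a regular minimum is $p$-step quadratic. Regular means that the Hessian is positive definite orthogonally to rotations. Non-degenerate local minima are regular in dimension one, for exact fits, and for almost all dissimilarities.

**Key words:** multidimensional scaling, conjugate gradients, restarts, rate of convergence.

**1. Introduction.** In multidimensional scaling, $n$ objects with dissimilarities $\delta_{ij}\ge0$ are represented by points $x_1,\dots,x_n\in R^m$ which minimize the *STRESS* function

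$$f(X)=\sum_{i<j}w_{ij}\,(d_{ij}(X)-\delta_{ij})^2,\qquad d_{ij}(X)=|x_i-x_j|,\quad w_{ij}>0. \tag{1}$$

Following Žilinskas (1996), we regularize the problem by fixing $x_1=0$. Thus $X=(x_2,\dots,x_n)\in R^N$ with $N=(n-1)m$, and every direction $S$ has $s_1=0$. A configuration is *non-degenerate* if its points span $R^m$.

Theorem 2 of that paper says that the algorithm of Polak and Ribière (1969) converges quadratically to a non-degenerate local minimum. Its proof argues that the Hessian there is positive definite, and then quotes a general convergence theorem. Neither step is valid.

First, for $m\ge2$ the Hessian is singular, because rotations preserve $f$ (see de Leeuw, 1988, 2024). The first sum in formula (7) of Žilinskas (1996) is shown to vanish only for $S=X$, but is discarded for every $S$. Second, the classical theorem (Polyak, 1969; Cohen, 1972; McCormick and Ritter, 1974) concerns the restarted algorithm, and squares the error once per cycle. Without restarts the rate can be linear (Crowder and Wolfe, 1972; Powell, 1976).

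The printed statement cannot be proved: Section 5 gives counterexamples. We prove it instead with restarts, in the classical per-cycle sense, at regular minima. The regularization is unchanged. Regularity is a case of the Morse–Bott condition (see Rebjock and Boumal, 2023), and for almost all data it follows from non-degeneracy.

The proof of the rate is in Sections 3 and 4. It quotes no convergence theorem and uses no formula for the Hessian. It rests on two observations:

1) the search directions are exactly orthogonal to rotations, so the singularity of the Hessian is harmless;
2) gradients remain nearly orthogonal until the error has been squared, and $R^N$ has no room for $N+1$ nearly orthogonal vectors.

The first is conservation of angular momentum, known for other momentum methods (Głuch and Urbanke, 2021; *Lost in Discretization*, Proposition 9). The second comes from the induction of Hestenes and Stiefel (1952), carried out with an error term. Approximate conjugacy is a classical idea (cf. McCormick and Ritter, 1974), and similar error accounting is familiar for the Lanczos process (Paige, 1976). Our arrangement needs neither a comparison run on a quadratic model nor lower bounds on the intermediate gradients.

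**2. Non-degenerate local minima are almost always regular.** Call $X$ a *smooth point* if $x_i\ne x_j$ whenever $\delta_{ij}>0$. Near such a point $f$ is infinitely differentiable. For any $X$ and $S$,

$$f(X+tS)+f(X-tS)-2f(X)=-4|t|\sum_{i<j,\ x_i=x_j}w_{ij}\delta_{ij}|s_i-s_j|+O(t^2).$$

If $t=0$ is a local minimum on the line $X+tS$, the sum must vanish. Hence local minima of $f$ are smooth points (de Leeuw, 1984), and so are local minima on any line containing a smooth point (Žilinskas, 1996).

For an $m\times m$ matrix $A$ write $AX=(Ax_2,\dots,Ax_n)$. Call $S$ *horizontal at* $X$ if $(S,AX)=0$ for all skew-symmetric $A$. A local minimum $X^*$ is *regular* if

$$(\nabla^2f(X^*)S,S)>0\quad\text{for every }S\ne0\text{ horizontal at }X^*.$$

The next theorem describes the scope of this condition. It is not used in proving the rate.

**Theorem 1.** *A non-degenerate local minimum $X^*$ is regular in each of the following cases:*

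(a) $m=1$;

(b) $f(X^*)=0$;

(c) *the vector $(\delta_{ij})$ lies outside a set of Lebesgue measure zero, which depends only on $n$, $m$ and the weights.*

*Proof.* We start with the standard rigidity of a complete framework. Let $X$ be non-degenerate, let $S$ be horizontal at $X$, and suppose that

$$(x_i-x_j,\,s_i-s_j)=0\quad\text{for all }i,j. \tag{2}$$

Since $x_1=s_1=0$, we have $(x_i,s_j)+(x_j,s_i)=0$ for all $i,j$. The $x_j$ span $R^m$, so $\sum c_ix_i=0$ implies $\sum c_is_i=0$. Therefore $x_i\mapsto s_i$ extends to a linear map $A$, which is skew-symmetric by the same identity. Then $|S|^2=(S,AX)=0$. Thus (2) forces $S=0$.

At a smooth point,

$$(\nabla^2f(X)S,S)=2\sum_{i<j}w_{ij}\Big[\Big(1-\frac{\delta_{ij}}{d_{ij}}\Big)|s_i-s_j|^2+\frac{\delta_{ij}}{d_{ij}^3}(x_i-x_j,s_i-s_j)^2\Big],$$

where fractions with $\delta_{ij}=0$ are read as zero. In case (a) this equals $2\sum w_{ij}(s_i-s_j)^2$, which is positive for $S\ne0$. In case (b) every term is non-negative, and their vanishing implies (2).

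For (c) we may suppose that all $\delta_{ij}>0$, so that local minima have distinct points. The orthogonal group acts freely on non-degenerate configurations of distinct points. The quotient is a manifold $M$ whose tangent spaces are identified with the horizontal spaces. By rigidity, $X\mapsto(\sqrt{w_{ij}}\,d_{ij}(X))$ is an immersion of $M$, and $f$ is the squared distance of the image point from $(\sqrt{w_{ij}}\,\delta_{ij})$.

For a smooth submanifold of Euclidean space and almost every point $z$ of that space, the squared distance from $z$ has a nonsingular Hessian at all its critical points on the submanifold (Milnor, 1963, Theorem 6.6). Apply this to countably many embedded pieces covering $M$. At a local minimum a nonsingular Hessian is positive definite. ∎

**3. Conjugate gradient directions are horizontal.** Starting at a smooth point $X^0$, put

$$X^{k+1}=X^k+t_kS^k,\qquad G^k=-\nabla f(X^k),$$

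$$S^k=G^k+\beta_kS^{k-1},\qquad \beta_k=\frac{(G^k,G^k-G^{k-1})}{|G^{k-1}|^2}, \tag{3}$$

except that $\beta_k=0$ at the *restarts* $k=0,p,2p,\dots$. If $G^k=0$, the sequence stays at $X^k$.

Under the *global rule*, $t_k$ minimizes $f(X^k+tS^k)$ over $t>0$. Under the *local rule*, $t_k$ is the first positive local minimizer, so that $f$ does not increase anywhere along the step. The algorithm stated by Žilinskas (1996) has the global rule and $p=\infty$.

By Section 2 all iterates are smooth points. Write $Y^k=G^k-G^{k+1}$. Under either rule,

$$(G^{k+1},S^k)=0,\qquad (S^k,Y^k)=(S^k,G^k)=|G^k|^2. \tag{4}$$

Consequently, unless $k+1$ is a restart,

$$\beta_{k+1}=-\frac{(G^{k+1},Y^k)}{(S^k,Y^k)},\qquad (S^{k+1},Y^k)=0. \tag{5}$$

Let $A$ be skew-symmetric. Differentiating $f(e^{\theta A}X)=f(X)$ shows that $\nabla f(X)$ is horizontal at $X$. Since $(S,AS)=0$, a direction $S$ horizontal at $X$ is horizontal at every point $X+tS$. By induction in (3), *$S^k$ is horizontal along the whole $k$-th step.*

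**4. The rate of convergence.** Let $X^*$ be a regular local minimum and let $N\le p<\infty$. Denote by $\rho(X)$ the distance from $X$ to the orbit $\mathcal O=\{QX^*:Q^TQ=I\}$.

By compactness there is a neighbourhood $U=\{\rho<r\}$ on which $f$ has bounded derivatives up to order three and, for some $\mu>0$,

$$(\nabla^2f(X)S,S)\ge\mu|S|^2\quad\text{for }S\text{ horizontal at }X. \tag{6}$$

Constants in this section depend only on $f$, $U$ and $p$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

If $Z\in\mathcal O$ is nearest to $X\in U$, then $X-Z$ is horizontal at $Z$, and hence along $[Z,X]\subset U$. Since $\nabla f(Z)=0$, integration along this segment gives

$$|\nabla f(X)|\asymp\rho(X),\qquad f(X)-f(X^*)\asymp\rho(X)^2. \tag{7}$$

Consider a cycle $X^0,\dots,X^p$ whose segments lie in $U$, and put $\varepsilon=|G^0|$. We shall prove that

$$\rho(X^p)=O(\rho(X^0)^2). \tag{8}$$

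If one of the gradients vanishes, this follows from (7). So suppose that none does.

*Sizes.* We have $Y^k=t_kH_kS^k$, where $H_k$ is the mean of $\nabla^2f$ over the $k$-th step. By Section 3 and (6), $(H_kS^k,S^k)\asymp|S^k|^2$. So (5) gives $|\beta_{k+1}||S^k|=O(|G^{k+1}|)$, and then (3) and (4) give

$$|S^k|\asymp|G^k|,\qquad t_k\asymp1.$$

As $f(X^k)$ decreases, (7) gives $|G^k|=O(|G^j|)$ for $j\le k$. It follows that $\beta_k=O(1)$, that every step has length $O(\varepsilon)$, and that $H_k-H_j=O(\varepsilon)$. Since $H_j$ is symmetric,

$$(Y^k,S^j)=\frac{t_k}{t_j}(S^k,Y^j)+O(\varepsilon^2|S^j|). \tag{9}$$

*Near orthogonality.* We show by induction on $k$ that, for all $j<k$,

$$(G^k,S^j)=O(\varepsilon^2|S^j|)\qquad(k\le N), \tag{10}$$

$$(S^k,Y^j)=O(\varepsilon^2|S^j|)\qquad(k<N). \tag{11}$$

Because $G^j=S^j-\beta_jS^{j-1}$ and $|\beta_j||S^{j-1}|=O(|S^j|)$, statement (10) for a given $k$ implies

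$$(G^k,G^j)=O(\varepsilon^2|G^j|),\qquad j<k. \tag{12}$$

For $k=0$ there is nothing to prove. Pass from $k$ to $k+1$. For $j=k$ both products are zero, by (4) and (5). For $j<k$ write

$$(G^{k+1},S^j)=(G^k,S^j)-(Y^k,S^j),$$

$$(S^{k+1},Y^j)=(G^{k+1},G^j)-(G^{k+1},G^{j+1})+\beta_{k+1}(S^k,Y^j).$$

The first line is $O(\varepsilon^2|S^j|)$ by (9)–(11). This proves (10), and hence (12), for $k+1$. The second line is then $O(\varepsilon^2|S^j|)$ by (12), (11) and $|G^{j+1}|=O(|G^j|)$. The induction is complete.

*Counting dimensions.* The $N+1$ unit vectors $G^k/|G^k|$, $0\le k\le N$, satisfy a linear relation. Take its scalar product with the vector whose coefficient has the largest modulus. This shows that

$$|(G^k,G^j)|\ge|G^k||G^j|/N\quad\text{for some }j<k\le N.$$

By (12), $|G^k|=O(\varepsilon^2)$. Hence $|G^p|=O(\varepsilon^2)$, which is (8) in view of (7). We arrive at the main result.

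**Theorem 2.** *Let $X^*$ be a regular local minimum of regularized STRESS, and let algorithm* (3) *be restarted with period $p$, $N\le p<\infty$. There is a constant $C$ with the following properties.*

(a) *Under the local rule, from every $X^0$ sufficiently near $X^*$ the iterates converge to a point $X^\infty\in\mathcal O$, and for all $i\ge0$*

$$|X^{(i+1)p}-X^\infty|\le C\,|X^{ip}-X^\infty|^2. \tag{13}$$

(b) *Under either rule, every run converging to $X^\infty=X^*$ satisfies* (13) *for all large $i$.*

*Proof.* In case (a), $f$ does not increase along the polygonal path. By (7), $\rho=O(\rho(X^0))$ as long as the path is in $U$, so it never leaves $U$. In case (b), the path eventually lies in an arbitrarily small ball about $X^*$, and we discard the earlier cycles.

In both cases, (8) shows that $\rho_i=\rho(X^{ip})$ satisfies $\rho_{i+1}=O(\rho_i^2)$. As $\rho_0$ is small, $\rho_{i+1}\le\rho_i/2$. The $i$-th cycle has length $O(\rho_i)$. Summing these lengths, we see that the iterates converge to some $X^\infty\in\mathcal O$ and that $|X^{ip}-X^\infty|\asymp\rho_i$. This gives (13). ∎

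COROLLARY. *The conclusions of Theorem 2 hold at every non-degenerate local minimum if $m=1$, or if the fit at that minimum is exact, or if the dissimilarities lie outside the null set of Theorem 1.*

With $\mathcal O=\{X^*\}$ and all directions counted as horizontal, the same argument proves the classical theorem for any function whose Hessian is Lipschitz near a minimum and positive definite there.

**5. Non-degeneracy alone does not give the quadratic rate.** Part (a) below refutes the printed theorem for exactly the algorithm stated there. Part (b) shows that regularity cannot be replaced by non-degeneracy in Theorem 2(a).

**Theorem 3.** (a) *For $m=1$ and for $m=2$ there are data, a non-degenerate global minimum $X^*$ and a starting point such that algorithm* (3) *with $p=\infty$, under either rule, converges to $X^*$ and*

$$|X^{k+1}-X^*|\ge c\,|X^k-X^*|>0,\qquad k\ge2.$$

*For $m=1$ the dissimilarities are positive and $X^*$ is regular. For $m=2$ some dissimilarities are zero.*

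(b) *For $m=2$, $n=4$ and each finite $p$, there are positive weights and dissimilarities, a non-degenerate local minimum $X^*$, and starting points arbitrarily near it for which, under the local rule, $\rho(X^{ip})\ge c\,2^{-i}$ for all $i$. Here $c>0$ depends on the starting point.*

*Proof of* (a). We use the mechanism of Crowder and Wolfe (1972) and Powell (1976): the algorithm enters a region where $f$ is quadratic with an unsuitable direction.

Take $m=1$, $n=5$, $w_{ij}=1$ and $\delta_{ij}=90|i-j|$. Then $X^*=(90,180,270,360)$ is an exact fit. In the cone $\mathcal C=\{0<x_2<\dots<x_5\}$, $f$ equals

$$q(X)=\tfrac12(H(X-X^*),X-X^*),\qquad H=10I-2J,$$

where $J$ is the $4\times4$ matrix of ones. The eigenvalues of $H$ are $2$ and $10$.

If $x_5-x_4=90$ and $f(X)<45^2$, then $X\in\mathcal C$. Indeed, we then have $d_{14}>d_{24}>d_{34}>45$ and $d_{i5}>d_{i4}$ for $i\le3$, which determines the order of the points.

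Start at $X^0=(-29,101,189,279)$. Near this point $f=q+360x_2$, so $G^0=(110,70,90,90)$. For $0\le t\le1$ the derivative of $f(X^0+tG^0)$ is $-72800(1-t)$, plus $39600$ while $t<29/110$. Thus $f$ decreases until $t=1$, where

$$X^1=(81,171,279,369),\qquad G^1=90(1,1,-1,-1),\qquad f(X^1)=1620<45^2.$$

By the preceding paragraph, $t=1$ is also the global minimizer on this ray. Inductively, all directions have $s_4=s_5$, all later iterates lie in $\mathcal C$, and both rules minimize $q$ on each line. So $Y^k=t_kHS^k$ for $k\ge1$.

Define

$$\omega(G,S)=(g_2-g_4)(s_3-s_4)-(g_3-g_4)(s_2-s_4),\qquad \omega_k=\omega(G^k,S^k).$$

Since $\omega(S,S)=\omega(HS,S)=0$,

$$\omega(G^{k+1},S^k)=\omega_k,\qquad \omega_{k+1}=\beta_{k+1}\omega_k\qquad(k\ge1). \tag{14}$$

Here $\beta_1=|G^1|^2/|G^0|^2>0$ and $\omega_1=-7200\beta_1\ne0$. From $HG^1=10G^1$ and (4),

$$(G^2,Y^1)=t_1^2\big[10(HS^1,S^1)-|HS^1|^2\big]=4t_1^2(360\beta_1)^2>0.$$

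Hence $\beta_2\ne0$ and $\omega_2\ne0$.

For $k\ge2$, (5) gives $(HS^k,S^{k-1})=0$. Therefore $G^{k+1}$ is orthogonal to $S^{k-1}$ as well as to $S^k$, and thus to $G^k$. It follows that $\beta_{k+1}=|G^{k+1}|^2/|G^k|^2$. By (14), no gradient vanishes, and $|\omega_k|=c_0|G^k|^2$ for $k\ge2$ with a constant $c_0>0$.

Conjugacy also gives $(HS^k,S^k)\le(HG^k,G^k)$. So $|S^k|^2\le5|G^k|^2$, and the $k$-th step lowers $f$ by at least $|G^k|^2/20$. In particular $X^k\to X^*$. Finally,

$$c_0|G^k|^2=|\omega(G^{k+1},S^k)|=O(|G^{k+1}||G^k|).$$

As $|G^k|\asymp|X^k-X^*|$, this proves (a) for $m=1$.

For $m=2$, add points $x_6,x_7$, each joined to the first five with dissimilarity $0$ and weight $\eta>0$. Put $\gamma=1+2\eta/5$ and $\gamma'=1+5\eta/2$. Multiply the old dissimilarities by $\gamma$, and take $w_{67}=1$, $\delta_{67}=2\gamma'$. Up to an additive constant,

$$f=\gamma\sum_{i<j\le5}(d_{ij}-90|i-j|)^2+10\eta\Big|\frac{x_6+x_7}2-\frac15\sum_{i\le5}x_i\Big|^2+\gamma'(d_{67}-2)^2.$$

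Start with the old $X^0$ on the first axis and with $x_{6,7}=(180,\pm1)$. Consider the affine space in which $x_1,\dots,x_5$ lie on that axis, $x_5-x_4=(90,0)$, and $x_{6,7}=(y,\pm1)$. The gradient is tangent to this space at the start and wherever the five points are in order. In the latter region the restriction of $f$ is a positive definite quadratic, whose minimizer is a non-degenerate global minimum.

The middle term contributes equally to the gradient at $x_2,\dots,x_5$, so (14) is unchanged. For small $\eta$, continuity preserves the strict inequalities used in the first step and the condition $\omega_2\ne0$. The argument for $k\ge2$ then applies with different constants.

*Proof of* (b). Let $X^*$ be the square $(0,0),(1,0),(1,1),(0,1)$. For large $W$ take the following data.

| pairs | weight | dissimilarity |
|---|---|---|
| 14, 23 | $1$ | $2$ |
| 12, 34 | $W-1$ | $W/(W-1)$ |
| 13, 24 | $W+1$ | $\sqrt2\,W/(W+1)$ |

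Let $u=x_4-x_1$ and $u'=x_3-x_2$ have lengths $a,b$ and make the angle $\alpha$. Put

$$v=a-b,\qquad e=(d_{12}-1,\ d_{34}-1,\ d_{13}-\sqrt2,\ d_{24}-\sqrt2).$$

The identity

$$2ab\cos\alpha=d_{13}^2+d_{24}^2-d_{12}^2-d_{34}^2 \tag{15}$$

gives

$$F:=f-f(X^*)=W|e|^2+(a+b-2)^2-2ab(1-\cos\alpha).$$

If the differentials of $e$ and $v$ vanish on a direction at $X^*$, then by (15) so do those of all six distances. By the rigidity proved in Section 2, $(e,v)$ are therefore local coordinates on the five-dimensional manifold $M$. Fix a small coordinate neighbourhood $V$ of $X^*$. Neither $V$ nor the constants below depend on $W$.

With $z=x_2+x_3-x_1-x_4$ we have $(z,u-u')=d_{12}^2-d_{34}^2$ and $(z,u+u')=d_{13}^2-d_{24}^2$. So if $e=0$, both $u$ and $u'$ are perpendicular to $z$. Then $\alpha=0$, and $ab=1$ by (15).

Thus $a+b=\sqrt{4+v^2}+O(|e|)$ in $V$. The smooth non-negative function $1-\cos\alpha$ vanishes for $e=0$, so it is $O(|e|^2)$ and its gradient is $O(|e|)$. For large $W$ we obtain

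$$F\asymp W|e|^2+v^4,\qquad \partial F/\partial e=2We+O(|e|+v^2). \tag{16}$$

In particular $X^*$ is a local minimum. Start with $e=0$ and small $v=v_0>0$. Under the local rule the path stays in $V$, by (16). We need two facts.

(i) *A step starting at level $F$ has length $O((F/W)^{1/4})$.* Write the step as $X+\theta D$, $0\le\theta\le1$. For each of the four pairs occurring in $e$, $d_{ij}^2$ is a quadratic in $\theta$ with leading coefficient $|D_i-D_j|^2$. By (16) it varies by $O(\sqrt{F/W})$, so this coefficient is $O(\sqrt{F/W})$. These pairs connect every point to $x_1=0$, which proves (i).

(ii) *There are $K>0$ and $0<\kappa\le1/2$ such that $F(X^0)\le Kv_0^4$, and a restart step from a point with $F>Kv^4$ multiplies $F$ by at most $1-\kappa$.* For large $K$, the first claim follows from (16), and $F>Kv^4$ forces $v^4\le W|e|^2$. For large $W$, (16) then gives $|\nabla F|^2\ge c_1WF$. The Hessian has norm at most $c_2W$ in $V$. Hence the steepest descent step has $t\ge1/(c_2W)$ and lowers $F$ by at least $|\nabla F|^2/(2c_2W)$. This proves (ii).

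Suppose that $F\le2Kv^4$ at a restart, and let $F',v'$ be the values at the next one. By (i), $|v'-v|=O(pW^{-1/4}|v|)$. Fix $W$ so large that this implies $v'^4\ge(1-\kappa)v^4$. By (ii) if $F>Kv^4$, and by monotonicity otherwise,

$$F'\le(1-\kappa)\,2Kv^4\le2Kv'^4.$$

The supposition therefore holds at all restarts, and $|v(X^{ip})|\ge2^{-i/4}v_0$. Since $v$ is Lipschitz and vanishes on $\mathcal O$, part (b) follows. ∎

Two questions are not settled here. One is whether example (b) has an analogue under the global rule. The other is the asymptotic rate, for $m\ge2$, of the algorithm without restarts when it starts close to a regular minimum.
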